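# The Optimal Local Privacy Leakage of Wireless Federated Learning over MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much local differential privacy (LDP) can be gained from superposition on a Gaussian multiple access channel with any number of antennas. Each of $K$ users must be protected from the server and all other users together. The answer is a semidefinite program whose value $\nu\in[1,K]$ acts as an effective number of antennas: at equal accuracy, the optimal leakage is $\sqrt{\nu/K}$ times that of orthogonal transmission. A linear scheme attains this value. At high privacy, even its leading constant is optimal among all unbiased protocols, nonlinear and adaptive ones included, that use fresh randomness in each round. If any fixed fraction of the receiver noise is untrusted, the scheme is optimal among all interactive protocols, up to a factor independent of $K$ and of the number of server antennas. We also obtain the minimax training error for strongly convex losses. Under Rayleigh fading with $M$ server antennas, the known gain $1/\sqrt K$ becomes $1/(1+\sqrt{K/M})$.

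## 1 Introduction

In federated learning (FL), a parameter server (PS) trains a model by repeatedly averaging gradients that users compute on private data. Local differential privacy [2] protects a user who trusts neither the PS nor the other users. Over separate links this protection is costly: the variance of a private sum is $K$ times that of a trusted curator [3], [4].

Seif, Tandon and Li [1] observed that a wireless channel changes this tradeoff. When aligned gradients add up at a single antenna, the leakage per user is smaller by a factor $\sqrt K$ than under orthogonal transmission. Their scheme pools the artificial noise of all users. The same tradeoff follows from receiver noise and power control alone [5], [6], so it requires no trust in other users. Two problems were left open in [1]: multiple antennas at the users and the PS, and the choice of a subset of users to align.

Liu, Yan and Zhang [7] showed that an antenna array increases the leakage of linear transceivers, because the PS can steer a separate beam at each user. They designed such transceivers by alternating optimization. Liang et al. [8] treat a trusted multi-antenna PS and an attacker who sees only the final model. These works analyze particular schemes. Coding can hide individual messages from the receiver of a multiple access channel [9], so their analyses do not show that the loss is unavoidable.

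This leaves the following question: *for a given channel, what is the least leakage that any scheme can achieve at a given accuracy?*

**Main Contributions:** We answer the question with a single channel parameter $\nu$.

1. A linear scheme attains leakage proportional to $\sqrt\nu/K$ (Theorem 1).
2. A matching converse holds for arbitrary encoders, bandwidth, power and feedback (Theorem 2). Its leading constant is exact when users draw fresh randomness in each round. It holds in order for every protocol when the noise level is not fully trusted.
3. For biased estimators and for strongly convex learning, it is minimax optimal in order to run the linear scheme on the best subset of users (Theorems 3 and 4).
4. For large Rayleigh channels, $\nu\sim K/(1+\sqrt{K/M})^2$ (Theorem 5).

To our knowledge, these are the first converse results for private multi-antenna aggregation that go beyond linear transceivers.

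## 2 System Model & Problem Statement

*Wireless Channel Model:* In round $t$, which consists of $n$ channel uses, the PS receives
$$Y_t=\sum_{k=1}^K H_kX_{k,t}+Z_t .$$
Here $X_{k,t}\in\mathbb R^{N\times n}$, the matrices $H_k\in\mathbb R^{M\times N}$ are nonzero and known to everyone, and $Z_t$ has i.i.d. $\mathcal N(0,1)$ entries. Complex channels are included by separating real and imaginary parts. Let $\Pi_k$ be the orthogonal projector onto the column space of $H_k$. Orthogonal transmission is the case $\Pi_j\Pi_k=0$ for all $j\ne k$.

The PS may have a better receiver than it declares. We model this by a *noise margin* $\kappa\in[1,2]$. The noise splits as $Z_t=Z_t^\circ+Z_t'$, with independent Gaussian parts of variances $1/\kappa$ and $1-1/\kappa$, and the adversary learns $Z_t'$. The usual model is $\kappa=1$.

*Protocols:* User $k$ holds a dataset $\mathcal D_k$ and an independent private random tape $\rho_k$. There are also public coins $\omega$. The input $X_{k,t}$ is any measurable function of $(\mathcal D_k,\rho_k,\omega,Y_{<t})$, so arbitrary feedback is allowed. After $T$ rounds the PS outputs a function of $(\omega,Y_{\le T})$. The numbers $n$ and $T$ are finite but arbitrary.

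A protocol has *fresh coins* if each $\rho_k$ consists of independent parts $\rho_{k,1},\dots,\rho_{k,T}$ and round $t$ uses only $\rho_{k,t}$. This class contains every one-round protocol and the schemes of [1], [5], [7].

*Federated Learning Problem:* The dataset $\mathcal D_k$ defines a loss $f_k$ on a closed convex set $\Omega\subseteq\mathbb R^d$, with gradients of norm at most $L$. The PS wishes to minimize $F=\frac1K\sum_kf_k$. The basic step is *aggregation*: user $k$ holds a vector $g_k\in\mathbb R^d$ with $\|g_k\|\le L$, and the PS outputs an estimate $\hat g$ of $\bar g=\frac1K\sum_kg_k$.

**Definition 1** (LDP). The *view against user $k$* consists of $\omega$, $Y_{\le T}$, $Z'_{\le T}$, and the data and tapes of all other users. A protocol is $(\epsilon,\delta)$-LDP for user $k$ if, whenever only $\mathcal D_k$ is changed, the two laws $P,P'$ of this view satisfy $P'(O)\le e^\epsilon P(O)+\delta$ for all events $O$.

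To state sharp constants we also use Gaussian differential privacy.

**Definition 2** (GDP [10]). A protocol is $\mu$-GDP for user $k$ if every such pair $(P,P')$ is the image of $(\mathcal N(0,1),\mathcal N(\mu,1))$ under a Markov kernel.

A Gaussian mechanism with sensitivity $\Delta$ and standard deviation $\sigma$ is $(\Delta/\sigma)$-GDP, and the parameters $\mu^2$ add under adaptive composition [10]. By data processing, $\mu$-GDP implies $\chi^2(P'\|P)\le e^{\mu^2}-1$. It also implies $(\epsilon,\delta)$-LDP with $\epsilon=\mu\sqrt{2\log(1.25/\delta)}$ when this value is below one, which is the conversion used in [1].

**Problem Statement.** Given the channel and privacy levels $\mu_1,\dots,\mu_K>0$, find the least aggregation error and the least training error.

## 3 Main Results & Discussions

We first present the scheme, then the converse results, and then their consequences for training. All are expressed through one quantity. Let
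$$\mathcal P=\Big\{\alpha\in\mathbb R_+^K:\ \sum_k\alpha_k\Pi_k\preceq I\Big\}.$$
For $c\in\mathbb R_+^K$, define
$$\nu(c)=\max_{\alpha\in\mathcal P}\sum_k\alpha_kc_k=\min\big\{\operatorname{tr}Q:\ Q\succeq0,\ \operatorname{tr}(\Pi_kQ)\ge c_k\ \ \forall k\big\}.\tag{1}$$
The two programs are dual and strictly feasible, so their values agree and are attained. Programs of this form are familiar from multicast beamforming [11].

We call $\nu=\nu(1,\dots,1)$ the *effective number of antennas*. It lies between $1$ and $\min(M,K)$. It equals $1$ for a single antenna and $K$ for orthogonal transmission. We write $\mu^{-2}$ for the vector $(\mu_k^{-2})_k$, and $\mu_S^{-2}$ for the same vector with the entries outside $S$ set to zero.

### 3.1 FL Transmission Scheme over the MIMO MAC

Let $Q=BB^\top$ solve (1) for $c=\kappa\mu^{-2}$, where $B\in\mathbb R^{M\times r}$ and $r\le M$. Each coordinate $i$ is sent in a block of $r$ channel uses, with output $Y^{(i)}$. The inputs and the estimate are
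$$X_k^{(i)}=\frac{g_{k,i}}{2L}\cdot\frac{H_k^+B}{\|\Pi_kB\|_F^2},\qquad \hat g_i=\frac{2L}{K}\operatorname{tr}\big(B^\top Y^{(i)}\big),\tag{2}$$
where $H_k^+$ is the pseudoinverse. No artificial noise is used.

**Theorem 1.** *Scheme (2) is $\mu_k$-GDP for each user $k$, who spends energy at most $\|H_k^+\|^2\mu_k^2/(4\kappa)$. Its output is $\hat g\sim\mathcal N(\bar g,\sigma^2I_d)$, where*
$$\sigma^2=\frac{4\kappa L^2}{K^2}\,\nu(\mu^{-2}).$$

*Proof.* We have $H_kH_k^+=\Pi_k$ and $\operatorname{tr}(B^\top\Pi_kB)=\|\Pi_kB\|_F^2$. Hence $\operatorname{tr}(B^\top Y^{(i)})$ equals $\sum_kg_{k,i}/(2L)$ plus Gaussian noise of variance $\operatorname{tr}Q=\kappa\nu(\mu^{-2})$.

Changing $g_k$ moves the whole received signal by at most $1/\|\Pi_kB\|_F\le\mu_k/\sqrt\kappa$. The hidden noise has standard deviation $1/\sqrt\kappa$, which gives the privacy claim. The energy bound follows from $H_k^+B=H_k^+\Pi_kB$. ∎

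**Remark 1.** Multiplying $B$ on the right by a scaled Gaussian matrix with $O(\eta^{-2}\log 2K)$ columns preserves $\|B\|_F$ and all $\|\Pi_kB\|_F$ within a factor $1\pm\eta$, with positive probability. So $O(d\log 2K)$ channel uses suffice to come within any fixed factor of Theorem 1. A single combiner can be much worse. For $K$ equally spaced lines in $\mathbb R^2$ we have $\nu\le2$, while every feasible $Q$ of rank one has trace at least $4K^2/\pi^2$.

### 3.2 Local Differential Privacy Analysis

The converse results hold in two settings, each with its own constant $\gamma$:

- **(A)** The protocol has fresh coins. Here $\gamma=1$.
- **(B)** The protocol is arbitrary and $\kappa>1$. Here $\gamma=(\kappa-1)^2/(1152N)$.

Neither constant depends on $K$, $M$, $d$, the bandwidth or the number of rounds.

**Theorem 2.** *In setting (A) or (B), let a protocol be $\mu_k$-GDP for each user $k$. Suppose that $\mathbb E\hat g=\bar g$ and $\operatorname{Cov}(\hat g)\preceq\sigma^2I_d$ for all inputs. Then*
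$$\sigma^2\ge\gamma\,\frac{4L^2}{K^2}\,\nu(c),\qquad c_k=\frac1{e^{\mu_k^2}-1}.$$

The idea is that the likelihood ratios by which different users are detected cannot all be aligned with one estimator. To make this precise, let $\mathcal A=\mathcal P$ in setting (A). In setting (B), let $\mathcal A$ consist of the indicator vectors of the sets $S$ with $\sum_{k\in S}\Pi_k\preceq\kappa I$. The next two lemmas are proved in Appendices I and II. Norms and inner products of random variables are those of $L^2$.

**Lemma 1.** *For every $c\in\mathbb R_+^K$, we have $\max_{\alpha\in\mathcal A}\sum_k\alpha_kc_k\ge\gamma\,\nu(c)$.*

**Lemma 2.** *Fix $\alpha\in\mathcal A$ and the data $\mathcal D$ of all users. The run on $\mathcal D$ can be realized on a probability space that carries linear spaces $\mathcal M_k$ of centered square-integrable variables, one for each $k$ with $\alpha_k>0$, such that*
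$$\Big\|\sum_k\alpha_k\xi_k\Big\|^2\le\sum_k\alpha_k\|\xi_k\|^2\qquad\text{for all }\xi_k\in\mathcal M_k.\tag{3}$$
*Moreover, if $\mathcal D'$ differs from $\mathcal D$ only at such a user $k$, there is $\xi\in\mathcal M_k$ with the following property for functions $\psi$ of $(\omega,Y_{\le T})$.*

*(a) Under $\mu_k$-GDP, $\|\xi\|^2\le e^{\mu_k^2}-1$, and $\mathbb E_{\mathcal D'}\psi-\mathbb E_{\mathcal D}\psi=\langle\psi,\xi\rangle$ for all square-integrable $\psi$.*

*(b) Under $(\epsilon,\delta)$-LDP with $\delta\le\epsilon\le1$, $\|\xi\|\le6\epsilon$, and the same identity holds for bounded $\psi$ with error at most $16\delta\sup|\psi|$.*

Inequality (3) yields a Bessel inequality. If $\|\xi_k\|\le\chi_k$, then
$$\Sigma:=\sum_k\alpha_k\frac{\langle\psi,\xi_k\rangle^2}{\chi_k^2}\le\|\psi\|^2.\tag{4}$$
Indeed, put $t_k=\langle\psi,\xi_k\rangle/\chi_k^2$. Then $\Sigma=\langle\psi,\sum_k\alpha_kt_k\xi_k\rangle\le\|\psi\|\sqrt\Sigma$ by (3).

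*Proof of Theorem 2.* Fix a unit vector $v$ and give every user the input $-Lv$. Let $\psi=v^\top\hat g+L$, so that $\|\psi\|^2\le\sigma^2$. Changing the input of one user to $Lv$ raises $\mathbb E\psi$ by $2L/K$. Lemma 2(a) and (4) give $(2L/K)^2\sum_k\alpha_kc_k\le\sigma^2$ for every $\alpha\in\mathcal A$. Now apply Lemma 1. ∎

**Remark 2.** Take $\kappa=1$ and a common privacy level. The least leakage $\mu_*$ of an unbiased fresh-coin protocol with noise variance $\sigma^2$ satisfies
$$\log\Big(1+\frac{4L^2\nu}{K^2\sigma^2}\Big)\le\mu_*^2\le\frac{4L^2\nu}{K^2\sigma^2}.$$
Thus $\mu_*\sim2L\sqrt\nu/(K\sigma)$ at high privacy, uniformly over all channels. For $\nu=1$ this is exactly the tradeoff of [1]. The ratio to orthogonal transmission is $\sqrt{\nu/K}$.

A biased estimator may ignore users who are expensive to include. This leads to the quantity
$$\Psi=\frac1{K^2}\min_{S\subseteq\{1,\dots,K\}}\Big\{(K-|S|)^2+d\,\nu(\mu_S^{-2})\Big\}.\tag{5}$$

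**Theorem 3.** *Let all $\mu_k\le1$. Scheme (2), run on a minimizing set $S$, has $\mathbb E\|\hat g-\bar g\|^2\le4\kappa L^2\Psi$ for all inputs.*

*Conversely, consider any protocol in setting (A) or (B). Suppose that for each user $k$ it is either $\mu_k$-GDP, or $(\mu_k,\delta)$-LDP with $\delta\le\min\{\mu_k,1/(64K)\}$. Then for some input,*
$$\mathbb E\|\hat g-\bar g\|^2\ge\frac{\gamma L^2\Psi}{1400}.$$

The upper bound follows from Theorem 1, since silent users cause a bias of at most $L(K-|S|)/K$. The converse is proved in Appendix III. Under $(\epsilon,\delta)$-LDP, the scheme matches it up to an additional factor $O(\log(1/\delta))$.

**Remark 3** (Energy budgets). Suppose that user $k$ spends total energy at most $E_k$, for every dataset, tape and history. For single-antenna users, real or complex, Theorems 1–4 then hold with $\mu_k$ replaced by
$$\min\big\{\mu_k,\ 2\|H_k\|\sqrt{\kappa E_k}\big\}.$$
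The scheme meets the budget because $\|H_k^+\|=1/\|H_k\|$.

For the converse, fix all tapes. Changing $\mathcal D_k$ shifts the received signal by predictable vectors $v_t$ with $\sum_t\|v_t\|^2\le4\|H_k\|^2E_k$. The squared likelihood ratio is a mean-one exponential martingale times $\exp(\kappa\sum_t\|v_t\|^2)$. Hence $\chi^2\le\exp(4\kappa\|H_k\|^2E_k)-1$, and hiding the tape cannot increase it. The proof of Lemma 2(a) uses only this $\chi^2$ bound. So (5) also determines which weak users should be dropped.

For pure privacy, collusion need not be assumed. Two receive antennas generically have the same effect.

**Proposition 1.** *Let $\kappa=1$, and suppose the column spaces of any two $H_k$ meet only at zero. Consider a one-round protocol with bounded inputs and no public coins. If $Y$ alone is $(\epsilon,0)$-differentially private for user $k$, then the protocol is $(\epsilon,0)$-LDP for user $k$.*

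*Proof.* Write $s_j=H_jX_j$ and $s=\sum_{j\ne k}s_j$, and let $s_k'$ be the signal under another dataset. By hypothesis, $e\mapsto\Pi_je$ maps $\ker\Pi_k$ onto the range of $\Pi_j$. Support functions are differentiable almost everywhere. So there is $e\in\mathbb R^{M\times n}$ with $\Pi_ke=0$ such that $\langle e,\cdot\rangle$ has a unique maximizer on the compact support of each $s_j$, $j\neq k$. Let $s^*$ be the sum of these maximizers.

Let $\phi$ be the noise density. The output densities are continuous, so privacy at the point $y+te$ gives
$$\mathbb E\big[\phi(y-s_k'-s)e^{t\langle e,s\rangle}\big]\le e^\epsilon\,\mathbb E\big[\phi(y-s_k-s)e^{t\langle e,s\rangle}\big].$$
Divide by $\mathbb Ee^{t\langle e,s\rangle}$ and let $t\to\infty$. The tilted law of $s$ converges to the point mass at $s^*$. Since $y$ is arbitrary, $s_k+Z$ is $(\epsilon,0)$-private. The view against user $k$ is a post-processing of $s_k+Z$. ∎

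### 3.3 Convergence Rate of Private FL

The same quantity governs training. The privacy levels below refer to the entire training run.

**Theorem 4.** *Let all $\mu_k\le1$, and let $F$ be $\lambda$-strongly convex with minimizer $\mathbf w^*$. Projected gradient descent with $T$ iterations of scheme (2) can be made $\mu_k$-GDP for each user $k$, with output satisfying*
$$\mathbb EF(\hat{\mathbf w})-F(\mathbf w^*)\le\frac{4L^2}{\lambda}\Big(\frac1T+4\kappa\Psi\Big).$$
*Conversely, every protocol that satisfies the hypotheses of the converse in Theorem 3 has, for some quadratic losses on a ball,*
$$\mathbb EF(\hat{\mathbf w})-F(\mathbf w^*)\ge\frac{\gamma L^2\Psi}{11200\,\lambda}.$$

The lower bound does not assume that users transmit gradients. Theorem 4 is proved in Appendix IV.

## 4 Results for Rayleigh Fading

We now evaluate $\nu$ for single-antenna users with independent channel vectors $h_k\sim\mathcal{CN}(0,I_M)$. In this section $M$ counts complex antennas. The set $\mathcal P$ can be computed with the complex projectors $h_kh_k^*/\|h_k\|^2$.

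**Theorem 5.** *If $K,M\to\infty$ with $K/M\to\varrho\in(0,\infty)$, then $\nu/K\to(1+\sqrt\varrho)^{-2}$ in probability.*

*Proof.* Let $H=[h_1,\dots,h_K]$, $G=H^*H/M$ and $\lambda_+=(1+\sqrt\varrho)^2$. It is classical [12] that $\|G\|\to\lambda_+$ and $K^{-1}\operatorname{tr}G^p\to m_p$. Here $m_p$ is the $p$-th moment of the Marchenko–Pastur law, whose support ends at $\lambda_+$, and $m_1=1$.

By unitary invariance, $(G^p)_{kk}$ is distributed as $o^*G^po$ for an independent uniform unit vector $o$. Concentration on the sphere and a union bound give $\max_k|(G^p)_{kk}-m_p|\to0$ for each fixed $p$.

The weights $\alpha_k=G_{kk}/\|G\|$ belong to $\mathcal P$, and they tend to $1/\lambda_+$ uniformly. This proves the lower bound.

For the upper bound, let $Q=(HH^*/M)^p$. Then $h_k^*Qh_k/\|h_k\|^2=(G^{p+1})_{kk}/G_{kk}\to m_{p+1}$ uniformly, and $\operatorname{tr}Q/K\to m_p$. Weak duality gives $\nu/K\le m_p/m_{p+1}+o(1)$. Finally, $m_{p+1}/m_p\to\lambda_+$ as $p\to\infty$. ∎

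The optimal leakage relative to orthogonal transmission is therefore asymptotically
$$\frac1{1+\sqrt{K/M}}.$$
For $K=256$ and $M=64$ this formula gives $1/3$, compared with $1/16$ for a single antenna.

The weights in the proof also give $\nu(\mathbf 1_S)\ge(1-o(1))|S|/\lambda_+$ for all $S$. Consider separately $|S|\le K/2$ and $|S|>K/2$ in (5). For a common level $\mu\le1$ and fixed $\gamma$, the minimax training error is then of order
$$\frac{L^2}{\lambda}\min\Big\{1,\ \frac{d\,\min(M,K)}{K^2\mu^2}\Big\}.$$

## 5 Conclusion & Future Directions

The local privacy gained from superposition is determined by the effective number of antennas $\nu$. In settings (A) and (B), nonlinear coding and feedback cannot remove the loss caused by an antenna array. Linear transmission with user selection is optimal in order for both aggregation and strongly convex training.

The converse results do not cover protocols that both keep secret randomness across rounds and trust the noise level exactly. Apart from Proposition 1, they also do not cover weaker privacy notions in which users trust one another. The constant in setting (B) has not been optimized. Its true dependence on $\kappa$ and $N$ remains open, as does the exact effect of energy budgets for multi-antenna users.

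## Appendix I: Proof of Lemma 1

Only setting (B) requires proof. The statement is a weighted version, for subspaces, of column selection theorems such as [13]. We use the barrier method of Batson, Spielman and Srivastava [14], with a barrier that moves in matrix directions.

Put $\beta=\kappa-1$, $a=8/\beta$ and $m=384N/\beta^2$. Let $\alpha\in\mathcal P$ attain $\nu(c)$, and order the users so that $c_1\ge c_2\ge\cdots$. Place them consecutively on $[0,\sum_k\alpha_k)$, giving user $k$ an interval of length $\alpha_k$.

For $\ell\ge0$, let $J_\ell=[(2^\ell-1)m,(2^{\ell+1}-1)m)$. Call $J_\ell$ *full* if it is covered by users. For a full interval, let $\bar\Pi_\ell$ be the average over $J_\ell$ of the projector of the occupying user. Then
$$\operatorname{tr}\bar\Pi_\ell\le N,\qquad\sum_\ell2^\ell m\,\bar\Pi_\ell\preceq I.\tag{6}$$

We pick $2^\ell$ users from each full $J_\ell$, in increasing order of $\ell$. Let $A$ be the sum of the projectors picked so far. We maintain a barrier $U\succ A$, initially $(1+\beta/2)I$, such that after $j$ picks
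$$\Phi:=\operatorname{tr}(U-A)^{-1}-\operatorname{tr}U^{-1}\le aNj.$$

*One step.* To pick from $J_\ell$, set
$$U'=U+a\bar\Pi_\ell,\qquad R=(U'-A)^{-1},\qquad W=R-U'^{-1}\succeq0.$$
Convexity of $X\mapsto\operatorname{tr}X^{-1}$, together with $U\succeq I$, gives
$$\operatorname{tr}(U-A)^{-1}\ge\operatorname{tr}R+a\operatorname{tr}(\bar\Pi_\ell R^2),\qquad\operatorname{tr}U'^{-1}\ge\operatorname{tr}U^{-1}-aN.$$
Therefore
$$\operatorname{tr}W\le\Phi+aN-a\operatorname{tr}(\bar\Pi_\ell R^2).\tag{7}$$
Since $j+1<2^{\ell+1}$, we get $\operatorname{tr}W\le aN2^{\ell+1}$. By (6), $\operatorname{tr}(\bar\Pi_\ell W)\le2aN/m=\beta/24$.

A nonnegative variable exceeds twice its mean with probability less than $1/2$. So some user in $J_\ell$ has a projector $\Pi$ with
$$\operatorname{tr}(\Pi W)\le\beta/12,\qquad\operatorname{tr}(\Pi R^2)\le2\operatorname{tr}(\bar\Pi_\ell R^2).$$
Pick this user. Then
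$$\|\Pi R\Pi\|\le(1+\beta/2)^{-1}+\beta/12\le1-\beta/4.$$
Hence $U'\succ A+\Pi$, and the Woodbury identity gives
$$\operatorname{tr}(U'-A-\Pi)^{-1}\le\operatorname{tr}R+\frac4\beta\operatorname{tr}(\Pi R^2)\le\operatorname{tr}R+a\operatorname{tr}(\bar\Pi_\ell R^2).$$
By (7), the potential of the new pair $(U',A+\Pi)$ is at most $\Phi+aN$, as required.

*The resulting set.* By (6), the final barrier is at most $(1+\beta/2+a/m)I\preceq\kappa I$. Thus $A\prec\kappa I\preceq2I$. In particular no user is picked twice, and the picked set $S$ satisfies $\mathbf 1_S\in\mathcal A$.

Regard $c$ as a nonincreasing step function on $[0,\infty)$ that vanishes beyond the last user. Its integral is $\nu(c)$. The integral over $J_0$ is at most $mc_1$. The integral over $J_{\ell+1}$ is zero unless $J_\ell$ is full, and in that case it is at most $2m$ times the total weight picked from $J_\ell$. Hence
$$\nu(c)\le mc_1+2m\sum_{k\in S}c_k.$$
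So either $\{1\}$ or $S$ has weight at least $\nu(c)/(3m)=\gamma\nu(c)$. ∎

## Appendix II: Proof of Lemma 2

**Step 1: One round.** Suppose that orthogonal projectors $P_k$ satisfy $\sum_k\alpha_kP_k\preceq I$, and that $x_k=P_kx_k$. For $x=\sum_k\alpha_kx_k$, Cauchy–Schwarz gives
$$\|x\|^2=\sum_k\alpha_k\langle x_k,P_kx\rangle\le\Big(\sum_k\alpha_k\|x_k\|^2\Big)^{1/2}\|x\|.\tag{8}$$

Now let $\alpha\in\mathcal P$, and let $X_1,\dots,X_K,Z$ be independent, with $Z$ standard Gaussian. Let $\xi_k$ be a centered square-integrable function of $H_kX_k+\Pi_kZ$. We claim that (3) holds.

Write $\xi_k=\bar\xi_k+\tilde\xi_k$ with $\bar\xi_k=\mathbb E[\xi_k\mid Z]$. Given $Z$, the $\tilde\xi_k$ are independent and centered. They are therefore orthogonal to each other and to all $\bar\xi_j$. Since $\alpha_k\le1$, they satisfy (3).

The variable $\bar\xi_k$ is a centered function of $\Pi_kZ$. The Hermite expansion identifies its component of degree $p\ge1$, isometrically, with a symmetric tensor in the range of $\Pi_k^{\otimes p}$. This range lies in that of $P_k=\Pi_k\otimes I^{\otimes(p-1)}$. Applying (8) in each degree and summing proves (3) for the $\bar\xi_k$. Adding the two orthogonal parts proves the claim.

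The inequality for the $\bar\xi_k$ is a known linearized Brascamp–Lieb inequality; see [15].

**Step 2: Setting (A).** Discarding $Z'$ from the view, we may assume $\kappa=1$. Let $V_{k,t}=H_kX_{k,t}+\Pi_kZ_t$. Let $\mathcal H_t$ be generated by $\omega$ and all tapes and noise up to round $t$. Define
$$\mathcal M_k=\Big\{\sum_{t=1}^T\xi_t:\ \xi_t\in L^2\big(\mathcal H_{t-1}\vee\sigma(V_{k,t})\big),\ \ \mathbb E[\xi_t\mid\mathcal H_{t-1}]=0\Big\}.\tag{9}$$
Given $\mathcal H_{t-1}$, the inputs of round $t$ are independent, so Step 1 applies conditionally. Increments from different rounds are orthogonal. This proves (3).

Fix $k$, and let $\mathcal F_t$ be generated by the view against user $k$ up to round $t$. Round $t$ adds three conditionally independent items to this view: the fresh tapes of the other users, $(I-\Pi_k)Z_t$, and $V_{k,t}$. Only the law of $V_{k,t}$ depends on $\mathcal D_k$. It has a positive density on the range of $\Pi_k$, and it is the same given $\mathcal F_{t-1}$ as given $\mathcal H_{t-1}$. So the likelihood ratio of $\mathcal D'$ to $\mathcal D$ on $\mathcal F_t$ has the form
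$$\Lambda_t=\Lambda_{t-1}\,\ell_t(V_{k,t}),\qquad\Lambda_0=1,\tag{10}$$
where the function $\ell_t$ is determined by $\mathcal F_{t-1}$.

**Step 3: Setting (B).** Let $\alpha=\mathbf 1_S$. Since $\sum_{k\in S}\Pi_k\preceq\kappa I$, we can realize the noise as
$$Z_t=\sum_{k\in S}N_{k,t}+Z_t''.$$
The terms are independent Gaussian matrices whose i.i.d. columns have covariances $\Pi_k/\kappa$ and $I-\sum_{k\in S}\Pi_k/\kappa$, respectively. Put $V_{k,t}=H_kX_{k,t}+N_{k,t}$ for $k\in S$. Let $\mathcal F_t=\mathcal H_t$ be generated by $\omega$, the tapes outside $S$, $Z''_{\le t}$ and $(V_{k,\le t})_{k\in S}$. This transcript determines $Y_{\le t}$.

The transcript is private for every $k\in S$. Indeed, from the view against $k$ one can compute $H_kX_{k,t}+\Pi_kZ_t^\circ$ and $Z_t-\Pi_kZ_t^\circ$. The latter is independent of $\Pi_kZ_t^\circ$ and has the law of $\sum_{j\in S\setminus\{k\}}N_{j,t}+Z_t''$. Identify $N_{k,t}$ with $\Pi_kZ_t^\circ$, and sample the other summands conditionally on their sum. This produces the transcript as a post-processing of the view.

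The likelihood of the tapes in $S$ given the transcript is a product over $k\in S$. The $k$-th factor is the Gaussian density of $(V_{k,s}-H_kX_{k,s})_{s\le t}$, and it involves no tape or dataset other than $\rho_k$ and $\mathcal D_k$. This is the product property of local protocols, as in [3], [4]. Hence these tapes are independent given $\mathcal H_{t-1}$, the $V_{k,t}$ are also independent given $\mathcal H_{t-1}$, and (10) holds again. The spaces defined by (9) are mutually orthogonal, which proves (3).

**Step 4: Part (a).** In both settings, put $\zeta_t=\Lambda_t-1$. Then $\mathbb E_{\mathcal D'}\psi-\mathbb E_{\mathcal D}\psi=\mathbb E[\psi\zeta_T]$. Under GDP, $\|\zeta_T\|^2$ is a $\chi^2$ divergence and is at most $e^{\mu_k^2}-1$. By (10), $\zeta_T\in\mathcal M_k$. Take $\xi=\zeta_T$.

**Step 5: Part (b).** We truncate the martingale, following Burkholder [16]. Put $b=e^\epsilon-1$. Privacy gives $|P'(O)-P(O)|\le bP(O)+\delta$ for $O\in\mathcal F_T$. Splitting by sign, for every stopping time $s\le T$ and every $O\in\mathcal F_s$,
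$$\mathbb E[|\zeta_s|;O]\le bP(O)+2\delta.\tag{11}$$
Let $\tau$ be the first $t$ with $|\zeta_t|>2b$. If there is none, set $\tau=T+1$ and $\zeta_{T+1}=\zeta_T$. On $O=\{\tau\le T\}$, inequality (11) gives $bP(O)\le2\delta$. Consequently each of
$$\mathbb E[|\zeta_\tau|;O],\qquad\mathbb E[|\zeta_T|;O],\qquad\mathbb E[|\zeta_{\tau-1}|;O]$$
is at most $4\delta$.

Define $\Delta_t=(\zeta_t-\zeta_{t-1})\mathbf 1\{\tau>t\}$ and
$$\xi=\sum_t\big(\Delta_t-\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\big).$$
By (10), $\xi\in\mathcal M_k$. Since $\sum_t\Delta_t=\zeta_{\tau-1}$, we have $\mathbb E|\zeta_T-\sum_t\Delta_t|\le8\delta$. Also,
$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=-\mathbb E\big[(\zeta_t-\zeta_{t-1})\mathbf 1\{\tau=t\}\mid\mathcal F_{t-1}\big],$$
and these terms have total $L^1$ norm at most $8\delta$. Thus $\mathbb E|\zeta_T-\xi|\le16\delta$, which gives the stated error.

For the norm of $\xi$, use the identity
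$$\sum_t\Delta_t^2=2\zeta_{\tau-1}\zeta_\tau-\zeta_{\tau-1}^2-2\sum_{t\le\tau}\zeta_{t-1}(\zeta_t-\zeta_{t-1}).$$
The last sum is a martingale transform with bounded coefficients, so it has mean zero. By (11) and $\delta\le\epsilon\le1$,
$$\|\xi\|^2\le\mathbb E\sum_t\Delta_t^2\le4b\,\mathbb E|\zeta_\tau|\le4b(b+2\delta)\le12b^2\le36\epsilon^2.\qquad∎$$

## Appendix III: Proof of Theorem 3

We combine Lemma 2 with a score argument of the kind used for central privacy in [17]. Normalize $L=1$. Projecting the output, we may assume $\|\hat g\|\le1$. Let $\psi=K(\hat g-\bar g)$, and suppose that $\mathbb E\|\psi\|^2\le R$ for all inputs. We must show that $K^2\Psi\le1400R/\gamma$.

**Step 1: Accuracy forces large influences.** Fix $a\in[0,1]^K$. Draw $\theta_1,\dots,\theta_d$ independently with density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. This density vanishes at the endpoints and has Fisher information $4\pi^2$. Given $\theta$, let $g_{k,i}=u_{k,i}/\sqrt d$, where the $u_{k,i}$ are independent signs with means $a_k\theta_i$. Define the score vector $s_k(u_k)$ by
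$$s_{k,i}=\frac{u_{k,i}}{1+a_k\theta_iu_{k,i}}.$$
Given $\theta$, its coordinates are independent and centered. They satisfy $|s_{k,i}|\le2$, $\mathbb Es_{k,i}^2\le4/3$ and $\mathbb E[u_{k,i}s_{k,i}]=1$.

Define the influence of user $k$ as $I_k=d^{-1/2}\,\mathbb E[K\hat g^\top s_k]$. Then
$$\mathbb E\Big[\psi^\top\sum_ka_ks_k\Big]=\sqrt d\sum_ka_k(I_k-1).$$
The left side equals $\sum_i\mathbb E\,\partial_{\theta_i}\mathbb E[\psi_i\mid\theta]$. Integration by parts and Cauchy–Schwarz bound its absolute value by $2\pi\sqrt{dR}$. With $e_k=(I_k-\frac12)_+$, we obtain
$$\sum_ka_k\big(\tfrac12-e_k\big)\le\sum_ka_k(1-I_k)\le2\pi\sqrt R.\tag{12}$$

**Step 2: Privacy limits the influences.** Fix $\alpha\in\mathcal A$ and $k$ with $\alpha_k>0$. Given $\theta$, let $u_k'$ be an independent copy of $u_k$. Let $\xi_{u,u_k'}$ be the variable given by Lemma 2 for replacing $u_k$ by $u_k'$. Under either privacy assumption, its norm is at most $6\mu_k$. Put
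$$G_k=\mathbb E_{u_k'}\big[\xi_{u,u_k'}\,s_k(u_k')\big].$$
For fixed $(\theta,u)$ this is a finite sum, so its coordinates lie in $\mathcal M_k$. Bessel's inequality for the orthogonal coordinates of $s_k$ gives, pointwise,
$$\sum_iG_{k,i}^2\le\tfrac43\,\mathbb E_{u_k'}\xi_{u,u_k'}^2 .$$
Hence $\mathbb E\|G_k\|^2\le48\mu_k^2$.

Apply Lemma 2 to the function $K\hat g^\top s_k(u_k')$, which is bounded by $2K\sqrt d$, and average over $\theta,u,u_k'$. In the modified run its mean is $\sqrt d\,I_k$. In the original run its mean is zero. Since $G_k$ is centered given $(\theta,u)$, subtracting $K\bar g$ changes nothing, and so
$$\mathbb E[\psi^\top G_k]\ge\sqrt d\,(I_k-32K\delta)\ge\sqrt d\,\big(I_k-\tfrac12\big).$$
Inequality (3) is preserved by summing over coordinates and averaging over $(\theta,u)$. So (4) applies to $\psi$ and the $G_k$. The $I_k$ do not depend on $\alpha$, and we conclude that
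$$d\sum_k\alpha_k\frac{e_k^2}{\mu_k^2}\le48R\qquad\text{for all }\alpha\in\mathcal A.\tag{13}$$

**Step 3: Selecting the users.** The vectors $e\ge0$ satisfying (13) form a convex set. It is compact because $\mathcal A$ contains the coordinate vectors. For every $a\in[0,1]^K$, some member of this set satisfies (12). By the minimax theorem, one member satisfies (12) for all $a$ at once, which means
$$\sum_k\big(\tfrac12-e_k\big)_+\le2\pi\sqrt R.$$
Let $S=\{k:e_k\ge\frac14\}$. Then $K-|S|\le8\pi\sqrt R$. By (13) and Lemma 1, $\gamma d\,\nu(\mu_S^{-2})\le768R$. Therefore
$$K^2\Psi\le64\pi^2R+768R/\gamma\le1400R/\gamma.\qquad∎$$

## Appendix IV: Proof of Theorem 4

*Upper bound.* In each iteration, run (2) on a minimizing set $S$ of (5) with privacy levels $\mu_k/\sqrt T$. Composition gives $\mu_k$-GDP. The gradient estimate has bias at most $b=L(K-|S|)/K$ and second moment at most
$$G^2=L^2+4\kappa TL^2d\,\nu(\mu_S^{-2})/K^2.$$
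We use the weighted averaging of [18], with step size $\eta_t=4/(\lambda(t+1))$. Let $r_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2$. Expand $r_{t+1}$, and use strong convexity together with $bx\le\lambda x^2/4+b^2/\lambda$. This gives
$$\mathbb EF(\mathbf w_t)-F(\mathbf w^*)\le\frac{\lambda(t-1)}8r_t-\frac{\lambda(t+1)}8r_{t+1}+\frac{2G^2}{\lambda(t+1)}+\frac{b^2}\lambda.$$
Multiply by $t$ and sum over $t\le T$. The terms in $r_t$ telescope. By convexity, the average $\hat{\mathbf w}$ of the iterates with weights proportional to $t$ has error at most
$$\frac{4G^2}{\lambda(T+1)}+\frac{b^2}\lambda\le\frac{4L^2}\lambda\Big(\frac1T+4\kappa\Psi\Big).$$

*Lower bound.* Let $\Omega$ be the ball of radius $R_0=L/(2\lambda)$, and let $f_k(\mathbf w)=\frac\lambda2\|\mathbf w-R_0g_k\|^2$ with $\|g_k\|\le1$. The gradients have norm at most $L$, and
$$F(\hat{\mathbf w})-F(\mathbf w^*)=\frac{L^2}{8\lambda}\big\|\hat{\mathbf w}/R_0-\bar g\big\|^2.$$
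Apply Theorem 3 to the estimator $\hat{\mathbf w}/R_0$. ∎
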